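# The Message Size of Unbeatable Intersection Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alpturer, Halpern, and van der Meyden gave fault-tolerant intersection protocols that use constant-size messages and are lexicographically optimal among protocols exchanging the same information. We determine the cost of dropping that qualification. Call a deterministic, safe, and live protocol *unbeatable* if no such protocol, with any information exchange, strictly lexicographically dominates it. In their model, with minimal sensors and a clock, any number of transmitters may crash, and the adversary chooses which queue positions are in radio contact. We show that unbeatability then requires messages of $\Omega(m^2)$ bits at every large time $m$, on a class of intersections that includes the usual four-way intersection. The same holds with omission failures. The bound is tight: on every fixed intersection, $O(m^2)$ bits encode everything a vehicle has observed, apart from names, and this suffices for unbeatability. When all positions are known to be in contact, $O(m)$ bits suffice under crash failures, and a two-lane example requires $\Omega(m)$ bits at infinitely many times.

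## 1 Introduction

Vehicles that talk to each other can safely cross an intersection at moments when a traffic light would hold them back. How much do they have to say so that no further improvement is possible?

Alpturer, Halpern, and van der Meyden [2] formalized this setting as the *intersection problem*. They call a protocol *lexicographically optimal* if no other protocol improves on it, where an improvement must let a strictly larger set of vehicles through whenever the two first differ in a run. They obtain lexicographically optimal protocols for crash failures and sending omissions in which a message names just one move.

Following [1], this optimality is relative to a fixed information exchange. If the exchange sends nothing, a form of traffic light is optimal. One would like a single economical exchange whose protocol withstands comparison with all others. Borrowing a term from Castañeda, Gonczarowski, and Moses [5], we call such a protocol *unbeatable*. For consensus with crash failures, unbeatable protocols with short messages exist [5]. They also exist for intersections without failures.

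We show that failures change this. For a fixed intersection, and deterministic protocols using the minimal sensors of [2] and a clock, our bounds on the number of bits in a message at time $m$ are as follows.

| Adversary model | Sufficient on every intersection | Necessary |
|---|---|---|
| No failures | $O(1)$ | |
| Crashes, all positions known to be in contact | $O(m)$ | $m/4-2$ for infinitely many $m$, on a two-lane example |
| Crashes, sending omissions, or general omissions, with contact chosen by the adversary as in [2] | $O(m^2)$ | $\Omega(m^2)$ for all large $m$, under the condition of Theorem 8 |

The last row is the main result. Its condition holds for the usual four-way intersection. The upper bound in that row comes from broadcasting a vehicle's entire view with names erased. Thus, on these intersections, an unbeatable protocol can save only a constant factor over that exchange. The lower bound places no restriction on memory, computation, or the use of names, and assumes no bound on waiting times. To our knowledge, no lower bound on message size was previously known for the intersection problem.

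Section 2 recalls the model. Section 3 defines unbeatability and gives a sufficient condition and a necessary condition for it. Section 4 presents the quadratic lower bound. Section 5 gives the upper bounds and the linear lower bound. Section 6 discusses related work and the limits of the results. Proofs are in the appendix.

## 2 Intersection contexts

We use the model of [2] with infinitely many agents (vehicles), each having one initial state. We allow an agent never to arrive.

There are $k\ge2$ approach lanes and $e$ exits. A *move* consists of an approach lane and an exit. Two moves from different lanes either *conflict* or are *compatible*. Each lane holds a queue, whose front is position $0$. A *place* consists of a lane and a position.

An *adversary* specifies three things:

- The arrival time and move of each arriving agent, with at most one arrival per lane at each time $t\ge1$.
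- A *transmission environment* $T$, which is a set of directed links between places. It is constant throughout the run. It contains all links between fronts, including the link from each front to itself.
- Whether each agent's transmitter and receiver work at each time.

An agent *speaks* at time $t$ if it is in a queue and its transmitter works. Agent $j$ *hears* $i$ at time $t$ if $i$ speaks, $j$ is in a queue with a working receiver, and $T$ links the place of $i$ to that of $j$. An agent whose transmitter never works is *mute*.

An *adversary model* $\mathcal F$ is one of the following sets of adversaries.

- $\mathit{OM}$ (general omissions) contains all adversaries.
- $\mathit{SO}$ (sending omissions) requires that receivers always work.
- $\mathit{CR}$ (crashes) also requires that a failed transmitter never work again.
- $\mathit{CR}^{\rm all}$ is the subset of $\mathit{CR}$ in which $T$ contains every link.
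- $\mathit{NF}$ allows no failures.

Queues are empty at time $0$. At each time $t\ge1$, the following steps occur.

1. Agents that went at time $t-1$ leave their queues, and new arrivals join at the back.
2. Each agent takes a *reading*. This gives the time, its intended exit, its lane (or that it has not arrived, or has left), and whether it is at the front.
3. Each agent computes a message, possibly the empty message $\bot$, from its previous state and its new reading.
4. Each agent computes its new state from its previous state, its reading, and the set of nonempty messages of the agents that it hears.
5. Each agent at a front *goes* or *waits*, as a function of its state.

Steps 3 and 4 are specified by an *information exchange*, and step 5 by an *action protocol*. Both may depend on the agent's name. A pair $D$ of these is a *solution* for $\mathcal F$ if, under every adversary in $\mathcal F$, it satisfies:

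- **Safety:** agents with conflicting moves never go at the same time.
- **Liveness:** every agent at a front eventually goes.

Liveness implies that every arriving agent eventually goes. A solution has *waiting bound* $W$ if no agent is at the front at more than $W$ times.

The *view* of agent $i$ records what it would learn if every speaker told all it knew. Writing $o_i(t)$ for its reading, let $V_i(0)=(i,o_i(0))$ and

$$V_i(t)=\bigl(V_i(t-1),\ o_i(t),\ \{(V_j(t-1),o_j(t)) : i\text{ hears }j\text{ at }t\}\bigr).$$

We call $(V_j(t-1),o_j(t))$ the *entry* of $j$ at time $t$. Two facts follow by induction on time. Views through time $t$ depend only on the adversary and the queues through time $t$. Also, for any fixed solution, an agent's state is a function of its view, and its message is a function of its entry.

Given $D$ and $\mathcal F$, a view *proves* a statement if the statement holds in every run of $D$ in which the agent has that view. This is knowledge in the sense of [6], evaluated on views.

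## 3 Unbeatability and message size

Let $GO_D(\alpha,t)$ be the set of agents that go at time $t$ when $D$ runs against adversary $\alpha$.

**Definition 1 (unbeatability).** $D'$ *lexicographically dominates* $D$ if, for every $\alpha\in\mathcal F$, either their $GO$ sets agree at all times, or $GO_D(\alpha,t)\subsetneq GO_{D'}(\alpha,t)$ at the first time $t$ when they differ. The domination is *strict* if they differ for some $\alpha$. A solution is *unbeatable* if no solution strictly lexicographically dominates it.

This is the lexicographic optimality of [2], except that the competitor may choose its own information exchange.

**Definition 2 (width).** The *width* $w_D(m)$ is the supremum, over agents $i$, of the binary logarithm of the number of different messages, including $\bot$, that $i$ sends when speaking at time $m$ in runs of $D$.

The following sufficient condition adapts the optimality argument of [2].

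**Proposition 3.** *Let $D$ be a solution. Suppose that whenever an agent $i$ waits at a front at time $t$, there is a run in which $i$ has the same view and an agent with a conflicting move goes at time $t$. Then $D$ is unbeatable.*

A lower bound needs a converse, and here there is a difficulty. Letting an agent go early can be safe now and cause a collision later, because other agents may rely on its still blocking its lane. With failures, they cannot always be told of the change. We avoid this by changing the behavior only of agents that nobody has noticed.

An agent is a *visitor* at time $t$ if it arrives at time $t$ at the front of a lane, hears some agent, and does not hear itself.

**Proposition 4.** *In an unbeatable solution, a visitor goes if its view proves that no agent with a conflicting move goes at that time.*

This is the only consequence of unbeatability used in our lower bounds. We also need long queues. Say that lane $A$ *backs up to $q$ at time $N$* if it holds at least $q$ agents at time $N$ in some run whose only arrivals are mute agents in lane $A$. This does not depend on $T$.

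**Lemma 5.** *Suppose that a move from lane $A$ conflicts with a move from lane $A'$. For every solution and every $N\ge1$, one of these lanes backs up to more than $N/2$ at time $N$. If the solution has waiting bound $W$, both back up to $1+\lfloor (N-1)/W\rfloor$ at time $N$.*

## 4 A quadratic lower bound

**Definition 6 (exposed lanes).** A move is *avoidable* if every other approach lane has a move compatible with it. A lane is *exposed* if one of its moves conflicts with an avoidable move.

**Example 7.** In the usual four-way intersection, the four right turns are mutually compatible, so they are avoidable. Each straight move conflicts with the right turn into the same exit, so every lane is exposed. A smaller example is the *two-by-two intersection*, with two approach lanes and exits $0$ and $1$, where moves conflict exactly when they use the same exit. Both of its lanes are exposed.

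**Theorem 8.** *Suppose that there are two exposed lanes, with a move from one conflicting with a move from the other. If $D$ is unbeatable for $\mathcal F\in\{\mathit{CR},\mathit{SO},\mathit{OM}\}$, then for every $m\ge127$,*

$$w_D(m)\ \ge\ \left\lfloor\frac{m-43}{42}\right\rfloor^2-3 .$$

The theorem follows from Lemma 5 and the next proposition.

**Proposition 9.** *Let $D$ be unbeatable for $\mathcal F\in\{\mathit{CR},\mathit{SO},\mathit{OM}\}$, let $n\ge2$, and put $\Delta=6n+6$. If an exposed lane backs up to $3\Delta+1$ at time $N$, then $w_D(N+1+\Delta)\ge n^2-3$.*

Intuitively, the pattern of who hears whom identifies a stretch of road. A group of $2n$ agents records an $n\times n$ pattern and then crashes. A second group follows. Inside it is one arrival time at which nobody was heard, so a mute agent may be hidden there. If so, the groups have the same spacing, and the second must reproduce the first pattern when it passes the same stretch. If it never does, there is no hidden agent, and a later visitor must go.

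The agents therefore have to decide whether two patterns are equal. We arrange for all information about the first pattern to pass through one message, and apply the standard argument for the communication complexity of equality [11]. The protocol controls how the queue moves, so we must also prevent it from signaling the pattern through departure times.

### 4.1 The runs

Let $A$ be the exposed lane. Choose a move $a$ from $A$ that conflicts with an avoidable move $b$ from lane $B$. Call a move *benign* if it is compatible with $b$. Every lane other than $B$ has a benign move.

Start with the mute arrivals that back up $A$ at time $N$, and call these agents the *backlog*. **In the rest of this section and in the proofs of Lemmas 10–12, time $t$ means actual time $N+1+t$.** At least $3\Delta$ backlog agents remain at time $0$.

Lane $B$ stays empty. At every time $t\ge0$, an agent with a fixed benign move and no failures arrives in each lane other than $A$ and $B$. These agents are the *side traffic*.

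At every time $s\ge0$, an agent $v_s$ arrives in lane $A$, with one possible exception. Put $g=\Delta+4n+1$. The *hidden agent* $v_g$ may be present or absent. If present, it has move $a$. All other $v_s$ have a fixed benign move. Names are the same in all our runs, and all receivers work.

We call $v_0$ the *marker*. The *first group* has *senders* $v_{2i}$ and *listeners* $v_{4n+2j}$, for $i,j\in[n]=\{1,\dots,n\}$. The *second group* has senders $v_{\Delta+2i}$ and listeners $v_{\Delta+4n+2j}$. Thus $v_g$ lies between the senders and listeners of the second group.

Let $T_0$ consist of:

- the required links between fronts;
- the links from $(A,p)$ to $(A,q)$ with $q\ge p-1$;
- the links from every place in $A$ to $(B,0)$.

The *reference run* uses $T_0$ and contains only the backlog, the side traffic, $v_0$, and $v_1$. In it, $v_0$ never fails, and $v_1$ speaks only at time $1$. By liveness, there is a first time $f$ at which the marker is at the front. Let $h(t)$ be its position for $0\le t\le f$. Then $f\ge h(0)\ge3\Delta$. Put

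$$t_1=\Delta-3,\qquad t_2=t_1+\Delta,\qquad H=h(t_1)>2\Delta .$$

In the full runs, transmitters crash as follows.

| Agent | Transmitter works |
|---|---|
| Marker | always |
| Hidden agent | never |
| First group | through time $t_1+1$ |
| Second group | through time $f+1$ |
| Any other $v_s$, $s$ even | through time $s+2$ |
| Any other $v_s$, $s$ odd | through time $s$ |

For every even $s$, the transmitter of $v_s$ works at least through time $s+2$. We call $v_s$ the *recorder* at times $s$ and $s+1$. It is heard by the next recorder at time $s+2$.

Let $\mathcal X$ be the family of subsets of $[n]^2$ that contain $(1,1)$ and $(n,n)$ but not $(1,n)$. It has $2^{n^2-3}$ members. For $X\in\mathcal X$, put

$$Z(X)=\{(H+2i,\ H+4n+2j):(i,j)\in X\}\ \cup\ \{(p,\ p+6n-2): p\text{ even},\ 0\le p\le H+2\}.$$

The first part encodes $X$. The second will allow a group to observe that it is moving.

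For $X,Y\in\mathcal X$, obtain $T(X,Y)$ from $T_0$ by deleting two sets of links within lane $A$:

- $p\to q$, for $(p,q)\in Z(X)$;
- $p\to q-1$, for $(p,q)\in Z(Y)$.

Call $q-p$ the *length* of a link $p\to q$. Then $X$ affects only links of even length, and $Y$ affects only links of odd length. Every deleted link $p\to q$ satisfies

$$2n+1\le q-p\le6n-2\qquad\text{and}\qquad q\le H+6n. \tag{1}$$

Let $\alpha^+(X,Y)$ and $\alpha^-(X,Y)$ be the adversaries with environment $T(X,Y)$ in which the hidden agent is present and absent, respectively. Both belong to $\mathit{CR}$.

### 4.2 What the agents learn

First, neither pattern affects what is heard from the fronts.

**Lemma 10.** *Under every $\alpha^\pm(X,Y)$:*

*(a) the backlog, the marker, and the side traffic have the same positions and states as in the reference run;*

*(b) each $v_s$ with $s\ge1$ is queued and not at the front whenever it has arrived and its transmitter works;*

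*(c) at every time $t\ge t_1$, the recorder hears every speaker in lane $A$.*

Second, the later messages depend on the first pattern only through one broadcast.

**Lemma 11.** *The message of $v_{\Delta-2}$ at time $\Delta$ under $\alpha^\pm(X,Y)$ depends only on $X$. Call it $M(X)$. If $M(X)=M(Y)$, then at every time $t\ge\Delta$, lane $A$ has the same speakers sending the same messages under $\alpha^-(X,Y)$ and $\alpha^+(Y,Y)$.*

Third, a full view is enough to compare the patterns.

**Lemma 12.** *Let $X\ne Y$ and $t^*\ge f+2$. Add to $\alpha^-(X,Y)$ a mute agent $c$ with move $b$ arriving at time $t^*$. Then $c$ is a visitor. For each of $\mathit{CR}$, $\mathit{SO}$, and $\mathit{OM}$, its view proves that every other agent at a front has a benign move.*

If two patterns gave the same message, such a visitor would have to go in a state in which going can cause a collision. This gives Proposition 9.

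## 5 A knowledge-based program with unbeatable implementations

Number the lanes $0,\dots,k-1$, and give lane $\ell$ the *rank* $(\ell-t)\bmod k$ at time $t$. We use the knowledge-based program of [2] with an empty intersection policy.

> **Program $\mathbf P_i$**
>
> **if** $i$ knows that it is at the front and that no agent with a conflicting move goes now from a lane of lower rank **then** go **else** wait

Consider an exchange that does not use names and keeps the reading in the state. Its implementation of $\mathbf P$ is defined by induction on time, and then on rank. An agent at a front in state $\sigma$ goes unless, in some run, an agent has state $\sigma$ while a conflicting agent of lower rank goes.

This is a solution with waiting bound $k$. Of two conflicting agents that went together, the one of higher rank would violate the rule. An agent at the front of the lane of rank $0$ always goes.

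Without failures, it suffices for agents at fronts to broadcast their moves, as in [2]. An agent then waits only if a conflicting agent actually goes. Proposition 3 gives an unbeatable solution of constant width.

### 5.1 Implementing $\mathbf P$ with an unknown transmission environment

An *anonymous view* is a view with all names erased. Let each agent keep its anonymous view and broadcast its anonymous entry. As in Moses and Tuttle [9], a view has a short description in terms of the underlying communication pattern.

**Proposition 13.** *For every intersection and each $\mathcal F\in\{\mathit{CR},\mathit{SO},\mathit{OM}\}$, this exchange and its implementation of $\mathbf P$ form an unbeatable solution of width $O(k^2m^2+km\log(e+1))$.*

Our upper bounds count the messages of all agents together. Since the time is known, each message can be sent as its index among those possible at that time.

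For two lanes and bounded waiting, we obtain a complete classification.

**Corollary 14.** *Consider an intersection with two approach lanes and $\mathcal F\in\{\mathit{CR},\mathit{SO},\mathit{OM}\}$. If all pairs of moves from different lanes conflict, or none do, there is an unbeatable solution with bounded waiting that sends no messages. Otherwise, every unbeatable solution with a fixed waiting bound has width $\Omega(m^2)$, and width $O(m^2)$ is attainable with waiting bound $2$.*

### 5.2 Implementing $\mathbf P$ when all positions are in contact

The quadratic bound uses irregular radio contact. When contact is complete, less information is needed.

Call a speaker *essential* at time $t$ if it arrives at time $t$ or is the foremost speaker in its lane. Define *reduced views* like anonymous views, but retain only the entries of essential speakers. In the *reduced exchange*, each agent keeps its reduced view and broadcasts its reduced entry. Under $\mathit{CR}^{\rm all}$, a receiver hears all speakers and sees their lanes and arrival times, so it can tell which entries to retain.

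**Proposition 15.** *For every intersection, the reduced exchange and its implementation of $\mathbf P$ form an unbeatable solution for $\mathit{CR}^{\rm all}$ of width $O(km\log(e+1))$.*

The width still has to grow. Agents can announce their exits and crash long before reaching the front, and others must then pass those announcements on.

**Proposition 16.** *On the two-by-two intersection, every unbeatable solution $D$ for $\mathit{CR}^{\rm all}$ satisfies $w_D(m)>m/4-2$ for infinitely many $m$.*

## 6 Discussion

On the intersections of Theorem 8, every fault-tolerant solution of width $o(m^2)$ is strictly lexicographically dominated. This includes the two concrete protocols of [2]. The restriction to a fixed exchange in their optimality results therefore cannot be removed by choosing better short messages.

Optimality relative to an exchange was introduced in [1] for eventual agreement. It has since been studied for simultaneous agreement [3, 7]. That work determines the best use of given exchanges, whereas our lower bounds range over all exchanges. Moses and Patkin [8] use knowledge to remove unnecessary waiting from mutual exclusion.

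Toyos-Marfurt and Kuznetsov [10] prove bounds on the bits needed to simulate iterated full-information protocols in shared memory. Their simulations must reproduce the full-information protocol complex. An unbeatable solution has no such obligation: it may choose any priorities and discard anything that does not help. The main work here is to find information that it cannot discard. Recognizing a location from radio observations is the idea behind fingerprinting systems such as RADAR [4].

Our results have the following limits.

- The lower bounds use queues and numbers of crashes that grow with $m$. They show that some improvement is possible, without measuring the resulting gain in throughput.
- Theorem 8 uses the adversary's freedom to choose $T$ and the absence of position sensors. Proposition 16 does not use the first of these.
- The lower bounds concern lexicographic domination. We do not claim them for the other notion in [2], under which an improvement may never delay any agent.
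- The upper bounds count bits and make no claim about computation time.

It remains open what width is needed for a known transmission environment of bounded range, and how the width depends on a bound on the number of crashes.

## A Proofs for Section 3

**Proof of Proposition 3.** Suppose that a solution $D'$ strictly lexicographically dominates $D$. Let $t$ be the least time at which their $GO$ sets differ under any adversary. Under every adversary $\beta$, the two solutions have the same queues, and hence the same views, through time $t$. Domination gives $GO_D(\beta,t)\subseteq GO_{D'}(\beta,t)$.

Choose $\alpha$ and $i\in GO_{D'}(\alpha,t)\setminus GO_D(\alpha,t)$. By hypothesis, there is a $\beta$ under which $i$ has the same view and some conflicting agent $j$ belongs to $GO_D(\beta,t)$. The state of $i$ under $D'$ is a function of its view. Thus both $i$ and $j$ belong to $GO_{D'}(\beta,t)$, contradicting safety. ∎

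**Proof of Proposition 4.** Suppose that a visitor $c$ waits at time $t$ under $D$, although its view $V$ proves that no conflicting agent goes. Define $D'$ to run the exchange of $D$ and, alongside it, to broadcast entries and maintain views. Agents act as in $D$, except that $c$ goes when its view is $V$.

Fix an adversary $\beta$. The two solutions have the same queues and views through time $t$. If $V_c(t)\ne V$, their $GO$ sets agree forever. Otherwise, they first differ at time $t$, when $D'$ lets $c$ go in addition. That step is safe by the assumption on $V$.

It remains to check the rest of such a run. The view $V$ shows that $c$ has just arrived at a front, so it is alone in its lane. It hears someone, so its receiver works. It does not hear itself, although that link belongs to every $T$, so its transmitter fails. Hence nobody hears $c$ before it leaves.

Let $\beta-c\in\mathcal F$ be the adversary in which $c$ never arrives. Through time $t$, every other agent has the same $D$-state and action as in the run of $D$ against $\beta-c$. At time $t+1$, the queues are also the same. By induction, this agreement continues forever. The remainder of the run is therefore safe and live.

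Thus $D'$ is a solution that strictly lexicographically dominates $D$. ∎

**Proof of Lemma 5.** At each time $1,\dots,N$, let a mute agent arrive in each of the two lanes, with the given conflicting moves. Nobody hears anything, so each lane behaves as it would alone.

By safety, at most $N-1$ agents go before time $N$. At least $N+1$ remain, so one lane holds more than $N/2$.

Both lanes are nonempty at all times $1,\dots,N$. With waiting bound $W$, each therefore has a departure at no fewer than $\lfloor(N-1)/W\rfloor$ of the times $1,\dots,N-1$. At those times the other lane has none. This gives the second claim. ∎

## B Proofs for Section 4

**Proof of Lemma 10.** We prove (a) and (b) together by induction on $t$. Call the agents in (a) *head agents*. Only head agents are ever ahead of head agents. Their positions at time $t$ are therefore determined by their earlier actions, and agree with the reference run.

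For (b), first suppose that $v_s$ belongs to neither group. Its transmitter works only if $t\le s+2$. There are then at least $h(0)+(s-1)-t\ge3\Delta-3>0$ agents ahead of it. A group member's transmitter works only if $t\le f+1$. The marker cannot go before time $f$, so $v_1$ is still queued at time $t$, ahead of both groups. This proves (b).

By (b) and the definition of $T_0$, head agents hear only head agents, except that the marker hears $v_1$ at time $1$. That message is the same as in the reference run, since $v_1$ has heard nothing before sending it. The backlog is mute, so the links within $A$ used by these receptions have length $0$ or $-1$. By (1), none is deleted. This proves (a).

For (c), the recorder at time $t\ge t_1$ has index $s\ge t-1$. There were $H$ backlog agents at time $t_1$, and at most $t-t_1$ agents have left the lane since. The recorder's position is therefore at least

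$$H+(s-1)-(t-t_1)\ \ge\ H+t_1-2\ =\ H+6n+1 .$$

By (1), no link into that position is deleted. At most one agent is behind the recorder, so it hears every speaker in the lane. ∎

We record a consequence of (a). Suppose that $t\le f$ and listener $j$ of the second group has arrived. Under both $\alpha^+(Y,Y)$ and $\alpha^-(X,Y)$, it fails to hear sender $i$ of that group exactly when

$$(p,q):=\bigl(h(t)+\Delta+2i,\ h(t)+\Delta+4n+2j\bigr)\in Z(Y). \tag{2}$$

Indeed, with the hidden agent present the relevant link is $p\to q$, of even length. With it absent, the link is $p\to q-1$, of odd length.

**Proof of Lemma 11.** By Lemma 10(b), every $v_s$ with $s\ge1$ is away from the front whenever it speaks. At those times it hears only lane $A$, and its reading is the same in all our runs. In particular, the message that it sends on arrival is the same in all runs.

*Through time $\Delta$.* Since $\Delta<g$ and $\Delta\le f$, all our runs have the same queues during this period. An agent with odd index speaks only on arrival, when it is last in the queue. Among agents with even index, only its predecessor hears it. Links between agents with even indices have even length, so they depend only on $X$. The marker's states are fixed by Lemma 10(a). By induction on time, the states and messages of all agents with even index depend only on $X$. This proves the first claim.

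*From time $\Delta$ on.* Suppose that $M(X)=M(Y)$, and compare $\alpha^-(X,Y)$ with $\alpha^+(Y,Y)$. By Lemma 10, they have the same speakers. The only speakers with index less than $\Delta$ are the marker and, at time $\Delta$ only, $v_{\Delta-2}$. Their messages agree in the two runs.

Call $v_s$, for $s\ge\Delta$, *active* at time $t$ if it speaks at both $t$ and $t+1$. An active agent is either the recorder or a member of the second group with $s+2\le t\le f$. We claim that it hears the same agents in both runs.

For the recorder, this is Lemma 10(c). In the other case, consider the possible speakers.

- From behind, $v_s$ can hear only its immediate successor, over a link that is never deleted. This successor is $v_{s+1}$ in both runs, because $v_{g-1}$ is not a group member.
- Since $t\ge s+2$, every speaker at or ahead of $v_s$ is the marker or a member of the second group.
- The marker is more than $6n-2$ positions ahead, so it is heard by (1).
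- Two senders, or two listeners, are at most $2n-2$ positions apart. By (1), no link between them is deleted.
- A listener hears a sender according to (2), in both runs.

This proves the claim. We now show by induction on $t\ge\Delta$ that the speakers in lane $A$ send the same messages, and that active agents have the same states. A speaker with index at least $\Delta$ either has just arrived or was active at time $t-1$. Its message therefore agrees in the two runs. An active agent has the same previous state and reading, and hears the same agents sending the same messages. Its new state agrees as well. ∎

**Proof of Lemma 12.** Agent $c$ hears every speaker in lane $A$, including the recorder of time $t^*-1$. It is therefore a visitor. Each recorder is heard by the next over a link of length $2$, which is never deleted. Thus the view of $c$ contains the view of the recorder at every time $0,\dots,t^*-1$. It consequently records the following.

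1. The arrival time and benign move of every $v_s$ with $0\le s\le t^*$ and $s\ne g$. On arrival, each is heard by $c$, or by the recorder over a link of length $0$ or $-1$.
2. That the marker is at the front at time $f$.
3. The views of all members of the first group at time $t_1$, and of all members of the second group at time $f$.
4. That the front agent in each lane other than $A$ and $B$ has a benign move at time $t^*$.

Items 2 and 3 follow from Lemma 10(c) at times $f$, $t_1+1$, and $f+1$. Item 4 holds because $c$ hears those fronts directly.

Define the *report* of a group at a given time to be the set of $(i,j)$ such that its listener $j$ does not hear its sender $i$. Its *trimmed report* omits the pair $(1,n)$. This is the only pair for which $4n+2j-2i=6n-2$. Under $\alpha^-(X,Y)$, the reports have three properties.

**(R1)** The first group's trimmed report at time $t_1$ is $X$.

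This is immediate from the definition of $Z(X)$.

**(R2)** The second group's report changes at least $\Delta$ times during $[t_2,f]$.

The whole group has arrived by time $t_2$. By (2), its report contains $(1,n)$ exactly when $h(t)$ is even and at most $H-\Delta$. We have $h(t_2)\ge H-\Delta>\Delta$ and $h(f)=0$, and $h$ decreases by at most one in each step. So this entry changes at least $\Delta$ times.

**(R3)** The second group's trimmed report is never $X$ during $[t_2,f]$.

Put $d=h(t)+\Delta-H$. If $d$ is odd, the trimmed report is empty. If $d=2u$, it consists of the pairs $(i,j)\in[n]^2\setminus\{(1,n)\}$ with $(i+u,j+u)\in Y$. For $u>0$ it omits $(n,n)$, and for $u<0$ it omits $(1,1)$. For $u=0$ it is $Y$. None of these sets is $X$.

Now let $\gamma\in\mathit{OM}$ be any adversary under which $c$ has the same view. Items 1–4 hold under $\gamma$, and item 3 gives (R1)–(R3). Suppose that some agent arrives in lane $A$ at time $g$ under $\gamma$. We derive a contradiction.

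Let $T'$ be the transmission environment of $\gamma$. Let $h'(t)$ be the marker's position under $\gamma$, for $0\le t\le f$. There is now an arrival at every time, so $v_s$ has position $h'(t)+s$ whenever $s\le t\le f$. Define

$$R(y)=\{(i,j): T'\text{ has no link from }(A,y+2i)\text{ to }(A,y+4n+2j)\}.$$

By item 3, each group member hears itself at the times covered by (R1)–(R3). Its transmitter and receiver therefore work at those times. It follows that the first group's report at $t_1$ is $R(h'(t_1))$, and the second group's report at $t\in[t_2,f]$ is $R(h'(t)+\Delta)$.

The second report can change only when $h'$ decreases. By (R2),

$$h'(f)+\Delta\ \le\ h'(t_2)\ \le\ h'(t_1).$$

Since $t_2-t_1=\Delta$, we also have $h'(t_2)+\Delta\ge h'(t_1)$. As $h'$ decreases by at most one in each step, some $t\in[t_2,f]$ satisfies $h'(t)+\Delta=h'(t_1)$. The two reports are then equal, contradicting (R1) and (R3).

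So nobody arrives in lane $A$ at time $g$. By item 2, everyone who arrived there before the marker has left by time $f$. By item 1, every agent in lane $A$ at time $t^*$ has a benign move. Item 4 covers the remaining lanes. Since $\mathit{CR}\subseteq\mathit{SO}\subseteq\mathit{OM}$, the conclusion holds in all three models. ∎

**Proof of Proposition 9.** We use the shifted clock of Section 4.1. Suppose that $M(X)=M(Y)$ for distinct $X,Y\in\mathcal X$. By liveness, the hidden agent goes at some time $t^*$ under $\alpha^+(Y,Y)$. Its position at time $f$ is $g$, so $t^*\ge f+g\ge f+2$.

To both $\alpha^+(Y,Y)$ and $\alpha^-(X,Y)$, add the same mute agent $c$, with move $b$, arriving at time $t^*$. This changes no other agent's state or action at that time. By Lemmas 10(a) and 11, $c$ receives the same messages in the two runs, so it takes the same action.

Under $\alpha^-(X,Y)$, it goes, by Lemma 12 and Proposition 4. It therefore also goes under $\alpha^+(Y,Y)$, together with the hidden agent. Their moves conflict, contradicting safety.

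Hence $M$ is injective. The agent $v_{\Delta-2}$ has at least $2^{n^2-3}$ possible messages at actual time $N+1+\Delta$. ∎

**Proof of Theorem 8.** Put $n=\lfloor(m-43)/42\rfloor\ge2$, $\Delta=6n+6$, and $N=m-1-\Delta$. Since $m\ge7\Delta+1$, we have $N\ge6\Delta$. By Lemma 5, one of the two exposed lanes backs up to $3\Delta+1$ at time $N$. Apply Proposition 9. ∎

## C Proofs for Section 5

An agent's *slot* is its lane and arrival time. Its anonymous or reduced entry shows its slot, and different arriving agents have different slots.

When comparing adversaries $\alpha$ and $\beta$ through time $t$, we may discard later arrivals and rename the agents of $\beta$ so that two agents have the same name exactly when they have the same slot. For a solution that does not use names, this preserves the traffic through time $t$. After this renaming, equal anonymous views of queued agents are equal views.

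**Proof of Proposition 13.** If an agent waits at a front, the rule for $\mathbf P$ supplies a run with the same anonymous view in which a conflicting agent goes. After renaming, Proposition 3 applies.

A message at time $m$ is determined by the sender's slot and the following data:

- for each of the $km$ slots, its exit or the fact that it is empty;
- the restriction of $T$ to positions less than $m$;
- two failure bits for each slot at each time $1,\dots,m$.

There are thus at most $km\,(e+1)^{km}\,2^{k^2m^2+2km^2}$ messages. ∎

**Proof of Corollary 14.** If no moves conflict, let every front agent go. If all pairs conflict, let the lanes take turns. In the second case, when an agent waits, either the other lane has an agent that goes, or we can add a mute one that does. Proposition 3 applies in both cases.

Otherwise, the matrix recording conflicts between the two lanes has a nonconstant row or column. The corresponding move is avoidable and has a conflict, so the other lane is exposed. With waiting bound $W$, that lane backs up to $1+\lfloor(N-1)/W\rfloor$ at every time $N$, by Lemma 5. For large $m$, Proposition 9 applies with $N=m-1-\Delta$ and $n=\Theta(m/W)$. The upper bound is Proposition 13. ∎

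**Proof of Proposition 15.** *Width.* By induction on time, all queues and reduced views are determined by the arrivals, their moves, and the sets of essential speakers. To specify these sets, it suffices to say which agents speak on arrival and who is the foremost speaker in each lane at each time.

Crashes are permanent. An agent that speaks at some time has therefore spoken at every time since its arrival. Hence the arrival time of the foremost speaker in a lane never decreases. Through time $m$, there are at most $2^m$ choices for the times at which the lane has a speaker. For each, there are at most $4^m$ nondecreasing sequences of arrival times. Including the sender's slot, there are at most $km\,(16(e+1))^{km}$ messages.

*Unbeatability.* Suppose that $i$ waits at a front at time $t$ under $\alpha$. There is a $\beta$, renamed as above, under which $i$ has the same reduced view and a conflicting agent goes. We modify $\beta$ to give $i$ the same full view without changing the traffic.

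Let $s\ge1$ be the latest time, no later than the arrival of $i$, at which every speaker under $\alpha$ has just arrived. Time $1$ qualifies, so $s$ exists.

For each $u\in[s,t]$, the reduced view of $i$ contains the reduced view at time $u$ of some agent queued at $u$. From the arrival of $i$ onward, that agent is $i$. To step back from a time $u>s$ no later than that arrival, note that some speaker at $u$ arrived earlier. So did the foremost speaker in its lane. That speaker is essential, and its entry supplies a reduced view at time $u-1$.

It follows that $\alpha$ and $\beta$ have the same essential speakers, with the same readings, throughout $[s,t]$. In particular, every speaker at time $s$ has just arrived under $\beta$ too. By permanence of crashes, in either run every agent that speaks during $[s,t]$ arrives during that interval and is essential on arrival. The set $S$ of these agents, with their moves, is therefore the same in both runs.

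Obtain $\beta'$ from $\beta$ by letting the transmitter of each $j\in S$ work exactly through the last time, at most $t$, at which $j$ speaks under $\alpha$. We show by induction on $u\le t$ that $\beta'$ has the same queues and reduced views as $\beta$ and, for $u\ge s$, the same speakers as $\alpha$.

Nothing changes before time $s$. Let $u\ge s$. By induction, the queues at time $u$ agree with those of $\beta$. A speaker under $\beta'$ belongs to $S$. It speaks under $\alpha$, because $u$ lies between its arrival and its last speaking time there.

Conversely, let $j$ speak at time $u$ under $\alpha$. It arrived no earlier than the foremost speaker in its lane, and that speaker is still queued under $\beta$. Hence $j$ is queued under $\beta$ and $\beta'$, and it speaks under $\beta'$.

The speakers under $\beta'$ are thus those of $\alpha$. Its essential speakers are those of $\alpha$, and hence those of $\beta$. Its reduced views therefore agree with those of $\beta$, completing the induction.

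Throughout $[s,t]$, the speakers also have the same readings under $\alpha$ and $\beta'$. This was shown above for essential speakers, and the others are not at a front in either run. The readings of $i$ agree because they belong to its reduced view. All these agents arrive at or after time $s$, and each speaker has spoken continuously since arriving. Induction from time $s$ now shows that the speakers and $i$ have the same full views under $\alpha$ and $\beta'$.

The conflicting agent still goes at time $t$ under $\beta'$. Proposition 3 applies. ∎

**Proof of Proposition 16.** Fix $N\ge6$. By Lemma 5, some lane $A$ backs up to more than $N/2$ at time $N$. Start with those mute arrivals, and leave the other lane empty. At every time $t>N$, let an agent $u_t$ with exit $0$ arrive in $A$.

Let the transmitter of $u_{N+1}$ work until that agent first reaches the front, at time $f$, and then crash. Every other $u_t$ has a working transmitter through time $t+1$. Put $Q=f-N$. Then $Q>N/2$, and the queue at time $f$ consists of the $Q$ agents $u_{N+1},\dots,u_f$. Its length never falls below $Q$ afterward. Thus every $u_t$ speaks at times $t$ and $t+1$, and for $t\ge f$ it is not at the front at either time.

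Put $m=f+Q=N+2Q<4Q$. For $x\in\{0,1\}^{Q-2}$, define $\alpha_x$ by changing the exits of $u_{f+1},\dots,u_{m-1}$ to the string $1x$. This changes nothing in the queue through time $f$, and the preceding observations still hold. Let $M(x)$ be the message of $u_{m-1}$ at time $m$.

At each time $t\ge m$, the speakers are $u_{t-1}$ and $u_t$, and neither is at the front. By induction, $M(x)$ determines their messages. It therefore determines the action of a mute agent $c$ added to the empty lane at any time $t\ge m$, with either exit $y$. This agent is a visitor.

We claim that $c$ goes exactly when no agent of lane $A$ goes to exit $y$ at time $t$. Safety gives one direction. For the other, consider any adversary in $\mathit{CR}^{\rm all}$ under which $c$ has the same view.

That view contains the view of $u_s$ at time $s$ for every $N<s<t$. Since every queued agent hears every speaker, it determines all messages broadcast at times $N+1,\dots,t$. It also determines every arrival in $A$ during that interval, and that $u_{N+1}$ first reaches the front at time $f$. The agents $u_s$ therefore have the same states through time $f$, when they make up the whole queue. By induction, they have the same positions, states, and actions through time $t$. So if no agent of lane $A$ goes to exit $y$ at time $t$, the view of $c$ proves this, and $c$ goes by Proposition 4.

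Consequently, $M(x)$ determines the sequence of exits taken from lane $A$ from time $m$ onward under $\alpha_x$. Agent $u_{f+1}$ cannot go before time $f+Q=m$. By liveness, this sequence consists of some zeros, then $1x$, and then zeros forever. It determines $x$.

Thus $M$ is injective, and $w_D(m)\ge Q-2>m/4-2$. Since $m>N$ and $N$ was arbitrary, this holds for infinitely many $m$. ∎
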